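# How Many Children Can Be Placed Unanimously? The Price of Strategy-Proofness in Large Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A caseworker and an algorithm each rank the foster homes for a child. Following Highsmith (2024), a home is *unanimous* if no other home is better in both rankings. We ask how many children can receive unanimous homes in a large market with $n$ children, $n$ homes, and independent, uniformly random complete rankings. Without incentive constraints, the number who must be missed converges to a Poisson law with mean $e^{-\gamma}$, where $\gamma$ is Euler's constant. Serial Dictatorship misses a fraction $2-\pi^2/6\approx 35.5\%$ in the limit. We construct a randomized mechanism that is strategy-proof for caseworkers at every profile and misses only $O(n/\ln n)$ children in expectation. Every strategy-proof mechanism misses $n^{1-o(1)}$. If the home must also be among the caseworker's top $R$ choices, where $2\le R\le n/\ln^2 n$, the least expected number missed is $\Theta(n/\ln R)$ with strategy-proofness and $\Theta(n/R)$ without it. It follows that every strategy-proof and ex post efficient mechanism misses a constant fraction of children.

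*Journal of Economic Literature Classification:* C78, D47, D82

## 1 Introduction

Highsmith (2024) proposes a way to match foster children to homes when a caseworker and a predictive algorithm disagree: avoid any placement that both would give up for the same alternative. His mechanisms give such unanimous homes to as many children as possible. He also shows that no mechanism doing so is strategy-proof, using a market with two children and three homes in which a caseworker truncates her list.

That example does not measure the conflict. We do not know from it whether a typical market can give unanimous homes to most children, or whether truthful reporting costs one placement or a third of them. We answer both questions for large balanced markets with independent, uniformly random complete rankings.

First, unanimity is almost fully attainable. A child has about $\ln n+\gamma$ unanimous homes on average, which puts the market exactly at the threshold for a perfect matching. The number of children left without one converges to a Poisson law, and all children can be served with probability tending to $\exp(-e^{-\gamma})\approx 0.57$ (Theorem 1). Serial Dictatorship, the status quo in Highsmith's account, serves about $64.5\%$ of children (Proposition 1).

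Second, a strategy-proof mechanism can serve all but a vanishing fraction. The caseworker's favorite among the algorithm's top $k$ homes is always unanimous, and she has no reason to misreport it. Our Two-Pass Shortlist mechanism offers many shortlists of different lengths and tilts them toward homes with spare capacity. For every $2\le R\le n$, it gives a unanimous top-$R$ home to all but $O(n/\ln R)$ children in expectation (Theorem 2).

Third, this rate is optimal among all strategy-proof mechanisms when $R\le n/\ln^2 n$ (Theorem 3). Without incentive constraints the rate is $n/R$. Serving all but a small fraction $\varepsilon$ therefore requires going down about $1/\varepsilon$ places in caseworkers' lists if they are honest, and $e^{\Theta(1/\varepsilon)}$ places if honesty must be a dominant strategy. With no limit on ranks, strategy-proofness still costs $n^{1-o(1)}$ placements. Adding ex post efficiency raises the cost to a constant fraction (Corollary 1). These lower bounds allow lotteries and do not use truncations.

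*Literature Contribution*—The model and the notion of unanimity are due to Highsmith (2024), who reports shares of unanimous placements in small simulated markets. We know of no earlier asymptotic results for them. The closest related mechanism is that of Acharya, Bansak, and Hainmueller (2022), a strategy-proof priority mechanism subject to a floor on average predicted outcomes. Their planner's objective does not depend on preferences. Here, whether a home is unanimous depends on the caseworker's private ranking.

Frieze and Pittel (1995) and Knuth (1996) study ranks under Serial Dictatorship and trading cycles in random markets, and Proposition 1 follows quickly from the known rank distribution. Ortega and Klein (2023) compare standard strategy-proof mechanisms with rank-minimizing assignments. Che and Tercieux (2026) show that priorities become irrelevant to Top Trading Cycles in large markets. Corollary 1 is in a similar spirit, but concerns unanimity and covers every strategy-proof, ex post efficient mechanism.

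Several ingredients are borrowed. Theorem 1 combines Rényi's (1962) theory of records with the method of Erdős and Rényi (1964). Shortlists are a familiar compromise between two parties (Barberà and Coelho 2010; de Clippel, Eliaz, and Knight 2014). Describing a strategy-proof lottery by the probabilities of top sets goes back to Gibbard (1977), and we allocate probability shares as in Bogomolnaia and Moulin (2001). Splitting the supply and reversing roles recalls the swap-dictatorial mechanisms of Guo and Conitzer (2010). To our knowledge, the approximation by shortlists in Lemma 1, the mechanism, and the lower bounds are new.

*Paper Organization*—Section 2 sets up the model, Section 3 gives the results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

There is a set $C$ of $n$ children and a set $H$ of $n$ homes, each with one place. We identify a child with her caseworker. Child $c$ has a strict *preference* $\succ_c$ over homes, and the matchmaker has a strict *evaluation* $>_c$ for her. A home $h$ is *unanimous* for $c$ if no home $g$ satisfies both $g\succ_c h$ and $g>_c h$.

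In the *random market*, all homes are acceptable and the $2n$ rankings are independent and uniformly distributed. All expectations refer to this market. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute. We write $L_R=\sum_{i\le R}1/i$.

### 2.1 Mechanism Desiderata

Let $H_R^*(c)$ be the set of unanimous homes among the top $R$ homes of $\succ_c$. The *$R$-shortfall* of a matching $\mu$ is
$$\operatorname{sh}_R(\mu)=|\{c:\mu(c)\notin H_R^*(c)\}|.$$
We call $\operatorname{sh}_n$ simply the *shortfall*. A matching is *unanimous* if no other matching weakly enlarges both the set of placed children and the set of children with unanimous homes, one of them strictly.

A *mechanism* $\phi$ maps preferences and evaluations to a lottery over matchings, which may leave children unplaced. We write $x_{ch}$ for the probability that $c$ receives $h$, and $\operatorname{sh}_R(\phi)$ for the expected $R$-shortfall under truthful reports.

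A mechanism is *strategy-proof* if, at every profile, each child's lottery under truthful reporting first-order stochastically dominates her lottery under any other report. It is *ex post efficient* if it selects only matchings that are Pareto efficient for the preferences.

### 2.2 Discussion: Scope of the Model

Caseworkers are strategic and evaluations are given, as in Highsmith's Section 3.3. Our mechanism remains strategy-proof when caseworkers may declare homes unacceptable. Our lower bounds assume strategy-proofness only among complete rankings.

The parameter $R$ matters because a unanimous home can be one that the caseworker dislikes. The algorithm's first choice, for example, is always unanimous. Taking $R<n$ asks that the caseworker also rank the placement reasonably high.

## 3 Results

### 3.1 Unanimous Matchings in Large Markets

**Theorem 1.** *In the random market:*

*i. All unanimous matchings have the same shortfall. As $n\to\infty$, it converges in distribution to a Poisson variable with mean $e^{-\gamma}$, and its expectation converges to $e^{-\gamma}$.*

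*ii. For large $n$ and all $1\le R\le n$, we have $\mathbb E\min_\mu\operatorname{sh}_R(\mu)=\Theta(n/R)$.*

*Proof.* In the Appendix. ∎

In part (i), the only obstacle in the limit is a home that is unanimous for nobody. The status quo does much worse.

**Proposition 1.** *Under Serial Dictatorship with a fixed order, the expected fraction of children with unanimous homes converges to $\pi^2/6-1$.*

*Proof.* A child choosing among $m$ remaining homes gets a rank worse than $r$ with probability $\binom{n-m}{r}/\binom nr$. Summing over $m$ gives $(n-r)/(r+1)$, so on average $(n+1)/(r(r+1))$ children get rank exactly $r$. The mechanism ignores evaluations, so such a home is unanimous with probability $1/r$. Finally, $\sum_{r\ge1}1/(r^2(r+1))=\pi^2/6-1$. ∎

### 3.2 A Strategy-Proof and Nearly Unanimous Mechanism

The *$k$-shortlist* gives a child her favorite among the $k$ best-evaluated homes. One shortlist per child would create many collisions. We instead divide each child's unit of probability among shortlists of geometrically increasing lengths, and adjust the lists to the remaining supply.

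> **Algorithm 1. Two-Pass Shortlist (TPS), with parameter $J$**
>
> Fix an order of the children. Run one pass in this order and one in the reverse order. In each pass, every home $h$ starts with a separate stock $r_h=1/2$.
>
> **Turn of child $c$, when $m$ children including $c$ remain in the pass:**
>
> Her budget is $b=m/(n+1)$, divided into $J$ tickets of size $\theta=b/J$. Let $s=\sum_h r_h$. Draw $n$ independent uniform numbers from $[0,1]$ and assign them to homes as scores $U_h$, with lower scores going to homes that are better under $>_c$.
>
> For $j=1,\dots,J$, set $k_j=2^{j-2J}n$ and $t_j=k_j/s$, and form the menu
> $$M_j=\{h:\ 2^{-\lfloor r_h/\theta\rfloor}t_jr_h<U_h\le t_jr_h\}.$$
> If all menus are nonempty, she takes $\theta$ units of her favorite acceptable home, if any, from each menu. Otherwise she takes up to $b$ units of acceptable stock in order of preference. Subtract what she takes from the stocks.
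>
> **Output:** a lottery over matchings whose marginals are the total amounts taken.

Since the $t_j$ double, home $h$ lies in at most $\lfloor r_h/\theta\rfloor$ menus, so no stock becomes negative. A child's two budgets sum to one. The output lottery therefore exists by the Birkhoff–von Neumann theorem. With complete lists, every budget is spent, $s=b(m+1)/2$ at every turn, and every child is placed.

**Theorem 2.** *TPS is strategy-proof for every $J$. If $2\le R\le n$ and $J=\max\{1,\lfloor\frac13\log_2R\rfloor\}$, then in the random market*
$$\operatorname{sh}_R(\mathrm{TPS})=O(n/\ln R).$$
*In particular, taking $R=n$ gives shortfall $O(n/\ln n)$.*

*Proof.* In the Appendix. ∎

Stocks become relatively uneven near the end of a pass, and the menus then resemble shortlists less closely. We bound the chance that a ticket is spent on a non-unanimous home by $O(n/(Jm))$. With equal budgets, such bounds would add up to a harmonic sum. Budgets proportional to $m$ remove that sum, and the reverse pass restores each child's full unit.

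### 3.3 The Price of Strategy-Proofness

We first show that shortlists are essentially unavoidable. Fix a strategy-proof mechanism, a child, and all rankings except her preference. Label the homes $1,\dots,n$ from best to worst under her evaluation. Generate her preference from independent rate-one exponential times $\tau_1,\dots,\tau_n$, with earlier homes preferred.

Let $v_a(t)\,dt$ be the probability that she receives home $a$, that $a$ is unanimous, and that $\tau_a\in dt$. Under the $k$-shortlist, $v_a(t)=e^{-kt}$ for $a\le k$, and $v_a(t)=0$ otherwise.

**Lemma 1.** *Let $\ell$ be the probability that the child receives a non-unanimous home. There are weights $w_1,\dots,w_n\ge0$ with $\sum_kw_k\le1$ such that*
$$\sum_a\int_0^\infty\Big|v_a(t)-\sum_{k\ge a}w_ke^{-kt}\Big|\,dt\le50\sqrt\ell .$$

*Proof.* In the Appendix. ∎

**Theorem 3.** *There is $\kappa>0$ such that, in the random market with $n$ large, every strategy-proof mechanism $\phi$ satisfies:*

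*i. $\operatorname{sh}_R(\phi)\ge\kappa n/\ln R$ for all $2\le R\le n/\ln^2n$;*

*ii. $\operatorname{sh}_n(\phi)\ge n\exp(-(\ln\ln n)^6)$.*

*Proof.* In the Appendix. ∎

The intuition for (i) is as follows. A home lies in $H_R^*(c)$ for about $\ln R$ children, with relative fluctuations of order $1/\sqrt{\ln R}$. To clear the market, the mechanism must steer that share of demand toward less popular homes. A long shortlist cannot steer, because it is a representative sample of homes. By Lemma 1, steering a share $\delta$ costs order $\delta^2$ in unanimity.

**Corollary 1.** *In the random market:*

*i. Fix a sufficiently small $\varepsilon>0$. For large $n$, a strategy-proof mechanism with shortfall at most $\varepsilon n$ gives at least $\varepsilon n$ children, in expectation, a preference rank worse than $e^{\kappa/(2\varepsilon)}$.*

*ii. For large $n$, every strategy-proof and ex post efficient mechanism has shortfall $\Omega(n)$.*

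*Proof.* For (i), take $R=\lfloor e^{\kappa/(2\varepsilon)}\rfloor$. Theorem 3 gives $\operatorname{sh}_R(\phi)-\operatorname{sh}_n(\phi)\ge\varepsilon n$.

For (ii), fix a large constant $R$ and let $q=\lceil2n/\sqrt R\rceil$. Consider the event that some $q$ children all rank some common set of $q$ homes outside their top $R$. Its probability is at most $4^n(1-q/n)^{Rq}\le(4/e^4)^n$.

Every efficient matching results from Serial Dictatorship in some order (Abdulkadiroğlu and Sönmez 1998). Let $Y$ be the last $q$ homes chosen. An earlier child whose rank is worse than $R$ has no top-$R$ home in $Y$. Outside the event above, at most $2q$ children therefore have rank worse than $R$. Hence
$$\operatorname{sh}_n(\phi)\ge n\Big(\frac{\kappa}{\ln R}-\frac4{\sqrt R}\Big)-O(1),$$
and the coefficient of $n$ is positive for large $R$. ∎

Part (ii) applies, for instance, to Top Trading Cycles with endowments chosen in any way from the evaluations.

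## 4 Conclusion

In large balanced markets with independent uniform rankings, strategy-proofness is compatible with unanimous homes for almost all children. Its cost appears in caseworkers' ranks, which must extend exponentially further than they would under honest reporting. Requiring efficiency as well makes near-unanimity impossible.

The results are asymptotic, and the constants are too large to give useful guarantees in a small county. We have not found the exact order for $R=n$, where the optimal strategy-proof shortfall lies between $n\exp(-(\ln\ln n)^6)$ and $O(n/\ln n)$. We also leave open whether shortfall $o(n)$ can be attained by a deterministic strategy-proof mechanism, or by an efficient mechanism that ignores incentives.

## A Proofs

### Proof of Theorem 1

Join each child $c$ to the homes in $H_R^*(c)$. The least $R$-shortfall is the number of homes missed by a maximum matching of this graph.

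Suppose $R=n$. Any matching of the graph extends to a placement of all children. In a unanimous matching, the children with unanimous homes therefore form a maximal matchable set. By augmenting paths, all such sets have maximum size. So all unanimous matchings attain the least shortfall.

**One child.** Write $L=L_R$ and $X=|H_R^*(c)|$. The child's $i$th choice is unanimous exactly when it is the best evaluated of her first $i$ choices. These record events are independent, with probabilities $1/i$. Thus $\mathbb EX=L$ and $\mathbb EX(X-1)\le L^2$. Given $X$, the set $H_R^*(c)$ is uniformly distributed.

The set meets a given set of $b$ homes at least twice with probability at most $(bL/n)^2$. With $z=1-b/n$, it avoids them with probability
$$q_b\le\mathbb Ez^X=\prod_{i\le R}\Big(1-\frac{1-z}{i}\Big)\le\min\{1,ez\}\,R^{-b/n}.$$

**Isolated homes.** Their expected number is $n(1-L/n)^n=\Theta(n/R)$, which proves the lower bound in (ii). For $R=n$ and fixed $b$, inclusion–exclusion gives $q_b=1-bL/n+o(1/n)$. The $b$th factorial moment of the number of isolated homes is then
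$$n(n-1)\cdots(n-b+1)\,q_b^n\to e^{-b\gamma}.$$
So this number has the limit law and limiting mean stated in (i).

**Other obstacles.** We may assume that $R$ exceeds a large constant, since the upper bound in (ii) is otherwise trivial. Call a minimal unmatchable set of homes a *circuit*. By Hall's theorem, a circuit of size $b$ has exactly $b-1$ neighbors, each adjacent to at least two of its homes. Every child has a neighbor, so $b<n$. The expected number $E_b$ of circuits of size $b$ satisfies
$$E_b\le\binom nb\binom n{b-1}\min\{1,bL/n\}^{2b-2}\,q_b^{\,n-b+1}.$$

For $2\le b\le n/2$, the bounds $\binom n{b-1}\le\frac{2b}n\binom nb$ and $\binom nb\le(en/b)^b$ give
$$E_b\le n(eL)^{2b}R^{-b(n-b+1)/n}.$$
Thus $E_2=O(nL^4/R^2)$, and $E_b\le n(e^2L^2/\sqrt R)^b$ for $b\ge3$. These terms sum to $O(nL^6R^{-3/2})$.

For $b=n-j$ with $1\le j<n/2$, the bound $\binom n{j+1}\le\frac nj\binom nj$ gives
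$$E_{n-j}\le eR^{-1/2}\beta(j)^j,\qquad\beta(j)=e^3\,\frac nj\,R^{j/n-1}.$$
The function $\beta$ is log-convex and is at most $1/2$ at both $100n/R$ and $n/2$. So the terms with $j\ge100n/R$ sum to $O(R^{-1/2})$.

For (ii), delete a fixed set of $\lceil100n/R\rceil$ homes, and then one home from each remaining circuit. The surviving homes are matchable, and the expected number deleted is $O(n/R)$.

For (i), we have $R=n$, and $\beta(j)=O(1)$ for $j<100$. The expected number of circuits of size at least two is therefore $o(1)$. The shortfall lies between the number of isolated homes and the number of circuits, which proves (i). ∎

### Proof of Theorem 2

**Incentives.** Fix the random draws. In either pass, a child's menus and available stocks do not depend on her report, because the passes use separate stocks. Neither does the choice between the two branches of her turn. In both branches, truth-telling maximizes the amount she takes from every top set of acceptable homes, and gives her no unacceptable home. Adding over passes and averaging over draws proves strategy-proofness.

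**Setup.** For the shortfall bound we may assume that $J$ exceeds a large constant, so $n\ge R\ge8^J$. Consider one pass. Turns with $m<n/\sqrt J$ have total budget at most $n/J$, and we count all of it as lost.

Fix a turn with $m\ge n/\sqrt J$, and condition on the stocks. Then
$$b\ge\frac1{2\sqrt J},\qquad s\ge\frac n{4J},\qquad t_jr_h\le1,\qquad\frac{n\theta}s\le\frac{2n}{Jm}\le\frac14,\qquad k_j\ge2^{J+1}.$$
The child's evaluation is uniform and has not yet been used in this pass. Her scores $U_h$ are therefore independent uniform variables, independent of her preference. Homes enter $M_j$ independently, with probabilities
$$p_h=t_jr_h\big(1-2^{-\lfloor r_h/\theta\rfloor}\big).$$
Since $r_h2^{-\lfloor r_h/\theta\rfloor}\le\theta$, we have $\sum_hp_h\ge\frac34k_j$. The menu misses her top $R$ with probability at most
$$\mathbb E(1-R/n)^{|M_j|}\le\exp\Big(-\frac{3Rk_j}{4n}\Big)\le e^{-2^J}.$$
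So, except with probability $\eta=Je^{-2^J}$, all menus are nonempty and all tickets go to top-$R$ homes.

**Stocks stay balanced.** Let $V_m=\sum_h(r_h-s/n)^2$ at the start of the turn. If the child takes amounts $d_h$, then
$$V_{m-1}\le V_m-2\sum_hd_h(r_h-s/n)+\sum_hd_h^2. \tag{1}$$
We first evaluate the right side as if she always took $\theta$ of her favorite home from each nonempty menu.

Ticket $j$ selects $h$ with probability
$$\pi_h=p_h\int_0^1\prod_{g\ne h}(1-p_gy)\,dy.$$
Across homes with positive stock, both $p_h/r_h$ and the integral are nondecreasing in $r_h$. Hence so is $\pi_h/r_h$. Chebyshev's association inequality, with weights $r_h/s$, gives $\sum_h\pi_hr_h\ge(\sum_h\pi_h)\sum_hr_h^2/s$. Therefore
$$\sum_h\pi_h(r_h-s/n)\ge(1-\eta)V_m/s.$$

Given $M_j$ and the preference, the score of the selected home $h$ is uniform on an interval of nonnegative numbers ending at $t_jr_h$. For $i<j$, that home thus lies in $M_i$ with probability at most $2^{i-j}$. It follows that $\mathbb E\sum_hd_h^2\le3J\theta^2=3b^2/J$.

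In either branch of the turn, the last two terms of (1) total at most $2$ in absolute value. Accounting for empty menus therefore adds at most $4\eta\le b^2/J$. Since $2b/s=4/(m+1)$, we obtain
$$\mathbb EV_{m-1}\le\Big(1-\frac{7}{2m}\Big)\mathbb EV_m+\frac{4m^2}{J(n+1)^2}.$$
We have $V_n=0$ and $8m^3-24m^2\le8(m-1)^3$. Downward induction gives
$$\mathbb EV_m\le\frac{8m^3}{J(n+1)^2}=\frac{8mb^2}{J}. \tag{2}$$

**Balanced stocks give unanimous choices.** Suppose the favorite $h$ in $M_j$ is not unanimous. Then some $g\notin M_j$ has $U_g<U_h$ and $g\succ_ch$. The score of $g$ is either above $t_jr_g$ or at most $t_j\theta$, so
$$\Pr(h\in M_j,\ g\notin M_j,\ U_g<U_h)\le t_j^2\Big[\tfrac12\big((r_h-r_g)^+\big)^2+r_h\theta\Big].$$

Let $N=|M_j\setminus\{g,h\}|$. It is independent of $U_g,U_h$ and has mean at least $k_j/2$. Given the scores, the child ranks $g$ first and $h$ second in $M_j\cup\{g\}$ with probability $1/((N+1)(N+2))$. Moreover,
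$$\mathbb E\frac1{(N+1)(N+2)}=\int_0^1y\,\mathbb E(1-y)^N\,dy\le\int_0^\infty ye^{-y\mathbb EN}dy\le\frac4{k_j^2}.$$

Sum over $g,h$, using $\sum_{g,h}((r_h-r_g)^+)^2=nV_m$. The ticket's choice is non-unanimous with probability at most $2nV_m/s^2+4n\theta/s$. By (2), the expectation of this bound is at most $72n/(Jm)$.

The turn therefore loses at most $b(\eta+72n/(Jm))\le\eta+72/J$ in expectation. Summing over both passes gives $O(n/J)=O(n/\ln R)$. ∎

### Proof of Lemma 1

For $S\subseteq H$, let $F(S)$ be the largest probability of receiving a home in $S$ over all complete reports. Then $F$ is monotone, $F(\varnothing)=0$, and $F\le1$. By strategy-proofness, every report attains $F(S)$ on each of its top sets $S$. So home $h$ has probability $F(S\cup\{h\})-F(S)$, where $S$ is the set of homes ranked above it.

Let $S_t=\{h:\tau_h\le t\}$ and $X_a(t)=\{a\}\cup(S_t\cap(a,n])$. Define
$$P_a(t)=\Pr(\min S_t=a)=e^{-at}(e^t-1)\ge te^{-at},\qquad\Phi_a(t)=\mathbb EF(X_a(t)).$$
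For $h>a$, the set $X_a\cup\{h\}$ contains both $X_a$ and $X_h$. Hence
$$\Phi_a'=\sum_{h>a}\mathbb E\big[F(X_a\cup\{h\})-F(X_a)\big]\ge\sum_{h>a}(\Phi_h-\Phi_a)^+. \tag{3}$$
A home is unanimous exactly when it becomes the minimum of $S_t$ on arrival. Thus $\ell=\sum_a\ell_a$, where $\ell_a=\int_0^\infty P_a\Phi_a'\,dt$, and
$$v_a(t)=e^{-at}\Phi_a(t)-\sum_{h>a}P_h(t)\Phi_h(t). \tag{4}$$

Put $f_a=\Phi_a(1/a)$. Let $f_1^*\ge\dots\ge f_n^*$ be the decreasing rearrangement of these numbers, and set $f_{n+1}^*=0$ and $w_k=f_k^*-f_{k+1}^*$. Replacing each $\Phi_a$ by $f_a^*$ in (4) gives $\sum_{k\ge a}w_ke^{-kt}$. The quantity in the lemma is therefore at most
$$\sum_a\int_0^\infty\omega_a|\Phi_a-f_a^*|\,dt,\qquad\omega_a=e^{-at}+(a-1)P_a=2e^{-at}-P_a'. \tag{5}$$
Note that $\int_0^\infty\omega_a\,dt\le2/a$.

**Claim 1:** $\int_0^\infty\omega_a|\Phi_a-f_a|\,dt\le2e\ell_a$.

For $u\le1/a$, we have $\int_0^u\omega_a\le2u\le2eP_a(u)$. For $u\ge1/a$, we have $\int_u^\infty\omega_a\le2e^{-au}/a+P_a(u)\le3P_a(u)$. Write $|\Phi_a(t)-f_a|$ as the integral of $\Phi_a'\ge0$ between $t$ and $1/a$, and exchange the order of integration.

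**Claim 2:** if $B\subseteq(a,n]$ and $|B|\le a$, then $a^{-2}\sum_{h\in B}(f_h-f_a)^+\le2e\ell_a$.

For $t\ge1/a$ and $h>a$, we have $\Phi_h(t)\ge f_h$. By (3),
$$\sum_{h\in B}(f_h-f_a)^+\le\Phi_a'(t)+a(\Phi_a(t)-f_a).$$
Multiply by $e^{-at}/a$ and integrate over $t\ge1/a$. The left side acquires the factor $1/(ea^2)$. After integration by parts, the right side is $\frac2a\int_{1/a}^\infty e^{-at}\Phi_a'\,dt\le2\ell_a$.

**Claim 3:** $\sum_a|f_a-f_a^*|/a\le4e\ell+4\sqrt{2e\ell}$.

For $A\subseteq\{1,\dots,n\}$, let
$$I(A)=\sum_{a\notin A}a^{-2}\min\{a,|A\cap(a,n]|\}.$$
Let $A_u=\{a:f_a>u\}$. Apply Claim 2 to the $\min\{a,n-a\}$ indices $h>a$ with the largest $f_h$, and sum over $a$. This gives $\int_0^1I(A_u)\,du\le2e\ell$.

Now fix a nonempty $A$, let $k=|A|$, and call the elements of $[1,k]\setminus A$ *holes*. A hole $a\le k/2$ has at least $a$ elements of $A$ beyond it, so it contributes $1/a$ to $I(A)$.

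Suppose there are $q$ holes in $(k/2,k]$. Each is at least $q$ and has at least $q$ elements of $A$ beyond it. Thus $I(A)\ge q^2/k^2$, while the reciprocals of these holes sum to at most $2q/k$.

The set $A\setminus[1,k]$ has as many elements as there are holes, and its elements are larger. Hence
$$\sum_{a\in A\triangle[1,k]}\frac1a\le2I(A)+4\sqrt{I(A)}.$$
The level sets of $f^*$ are the intervals $[1,|A_u|]$. Integrating over $u$ and using Jensen's inequality proves Claim 3.

By Claims 1 and 3, the sum in (5) is at most $10e\ell+8\sqrt{2e\ell}\le50\sqrt\ell$. ∎

### Proof of Theorem 3

Write $\operatorname{sh}_R(\phi)=\varepsilon n$ and $y_{ch}=x_{ch}\mathbf 1[h\in H_R^*(c)]$, with $R=n$ in part (ii). When child $c$ is under discussion, $\langle z\rangle_k$ denotes the average of a vector $z\in\mathbb R^H$ over her $k$ best-evaluated homes. Both parts use four facts.

**Shortlists.** Condition on all rankings except $\succ_c$. Let $\varepsilon_c$ be the conditional probability that $c$ does not receive a home in $H_R^*(c)$, and let $w^c$ be her weights from Lemma 1. Both $\ell$ and the probability of receiving a unanimous home outside her top $R$ are at most $\varepsilon_c$. Suppose each $z^c\in[-2,2]^H$ is a function of the rankings other than $\succ_c$. Integrating out $t$ in Lemma 1 and using Jensen's inequality gives
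$$\frac1n\mathbb E\sum_{c,h}y_{ch}z_h^c=\frac1n\mathbb E\sum_{c,k}w_k^c\langle z^c\rangle_k+O(\sqrt\varepsilon). \tag{6}$$

**Capacity.** The numbers $1-\sum_cy_{ch}$ are nonnegative and have expected sum $\varepsilon n$. So any random $Z\in[-2,2]^H$ with $\mathbb E\sum_hZ_h=0$ satisfies
$$\frac1n\mathbb E\sum_{c,h}y_{ch}Z_h\le2\varepsilon. \tag{7}$$

**Sampling.** Let $z$ be independent of $>_c$. Given $z$, the averages $\langle z\rangle_k$ are means of samples drawn without replacement. They form a reverse martingale, with variances at most $\langle z^2\rangle_n/k$. Doob's inequality gives
$$\mathbb E\max_{k\ge K}|\langle z\rangle_k-\langle z\rangle_n|\le2\sqrt{\mathbb E\langle z^2\rangle_n/K}. \tag{8}$$

**A test function.** For $d\ge1$, let $\psi_d(u)$ be $(u-d)/(3\sqrt d)$ truncated to $[-1,1]$. If $|u-d|\le2\sqrt d$, it has slope $1/(3\sqrt d)$ throughout $[u-1,u+1]$. A binomial variable with mean $d$ lies in this range with probability at least $3/4$.

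**Part (i).** Since $\operatorname{sh}_R$ is nonincreasing in $R$, we may assume that $R$ exceeds a large constant. Let $L=L_R$ and $K=\lfloor n/(4R)\rfloor$.

We first show that short shortlists have little weight. The number of homes with $\tau_h\le1/K$ is binomial with mean at least $2R$. By Chebyshev's inequality, it is below $R$ with probability at most $2/R$. Otherwise, every home arriving after $1/K$ is outside the top $R$. Hence $\sum_a\int_{1/K}^\infty v_a\,dt\le\varepsilon_c+2/R$, and Lemma 1 yields
$$\sum_{k\le K}w_k^c\le e\sum_kw_k^ce^{-k/K}=O(\sqrt{\varepsilon_c}+1/R). \tag{9}$$

Let $D_h=|\{c:h\in H_R^*(c)\}|$, which is binomial with mean $L$. Set
$$Z_h=\psi_L(D_h)-\frac1n\sum_g\psi_L(D_g).$$
Define $Z^{-c}$ in the same way without counting child $c$. This vector sums to zero and is independent of both her rankings. By (6), (8), and (9),
$$\frac1n\mathbb E\sum_{c,h}y_{ch}Z_h^{-c}\ge-O\big(\sqrt\varepsilon+1/R+1/\sqrt K\big).$$

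Child $c$ changes at most $R\le n/4$ of the counts. So for $h\in H_R^*(c)$,
$$Z_h-Z_h^{-c}\ge\frac{\mathbf 1[|D_h-L|\le2\sqrt L]-1/4}{3\sqrt L}.$$
The indicator fails for at most $n/4$ homes in expectation, and each home carries mass at most one. Combining these bounds with (7) gives
$$\frac{1/2-\varepsilon}{3\sqrt L}\le O\big(\sqrt\varepsilon+1/R+\sqrt{R/n}\big).$$
Here $\sqrt{R/n}\le1/\ln n\le1/\ln R$. For large $R$, the last two terms are negligible next to $1/\sqrt L$. Thus $\varepsilon=\Omega(1/\ln R)$.

**Part (ii).** Short shortlists can now carry substantial weight. We show that a very small shortfall would force every range of lengths to carry some weight, and would also force these weights to decay too fast.

Let $\lambda=\ln\ln n$ and $Q=\lceil\ln^4n\rceil$, and suppose that $\varepsilon<e^{-\lambda^6}$. Call a positive integer $K$ *admissible* if $K\le e^{\lambda^6/3}$. Such a $K$ satisfies $K=n^{o(1)}$ and $K\sqrt\varepsilon\le\ln^{-2}n$. Fix an admissible $K$, and write
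$$W(u,u']=\frac1n\mathbb E\sum_c\sum_{u<k\le u'}w_k^c,\qquad\delta=\lambda W(K,KQ]+\ln^{-2}n.$$

The *depth* of a pair $(c,h)$ is the position of $h$ in $>_c$. The pair is an *edge* if $h$ is unanimous for $c$. A given pair is an edge of depth $a$ with probability $1/(an)$.

Let $T$ be the set of homes with no edge of depth at most $K$. Fix an integer $K'\in[KQ,n]$, and let $D_h$ count the edges at $h$ with depth in $(K,K']$. Define $T^{-c}$ and $D_h^{-c}$ by ignoring child $c$. A given home belongs to $T$, or to $T^{-c}$, with probability $(1+o(1))e^{-L_K}\in[1/(3K),1/K]$.

**Claim:** let $\xi_h^c=\mathbf 1[h\in T^{-c}]\,f(D_h^{-c})$ for a function with $|f|\le2$, and let $\bar\xi=\mathbb E\xi_h^c$. Then
$$\frac1n\mathbb E\sum_{\text{depth}>K}y_{ch}\xi_h^c=\bar\xi\,W(KQ,n]+O(\delta/K). \tag{10}$$
If $f\ge0$, then also
$$\frac1n\mathbb E\sum_{K<\text{depth}\le K'}y_{ch}\xi_h^c\ge\bar\xi\,W(KQ,K']-O(\delta/K). \tag{11}$$

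To prove the claim, note that resampling one child changes $\xi^c$ only at her old and new unanimous homes. Their number has second moment $O(\ln^2n)$. By the Efron–Stein inequality, both $\langle\xi^c\rangle_n$ and $|T^{-c}|/n$ have variance $O(\ln^2n/n)$.

Let $g_k=\langle\xi^c\,\mathbf 1[\text{depth}>K]\rangle_k$, which vanishes for $k\le K$. For $k>KQ$,
$$|g_k-\bar\xi|\le|\langle\xi^c\rangle_k-\langle\xi^c\rangle_n|+|\langle\xi^c\rangle_n-\bar\xi|+\langle|\xi^c|\rangle_K/Q.$$
Both $\mathbb E|\xi_h^c|$ and $\mathbb E(\xi_h^c)^2$ are $O(1/K)$. So (8) gives
$$\mathbb E\max_{k>KQ}|g_k-\bar\xi|=O\Big(\frac1{K\ln^2n}\Big). \tag{12}$$

For $K<k\le KQ$, use $|g_k|\le2N_k/k$, where $N_k$ counts the members of $T^{-c}$ among the $k$ best-evaluated homes. Except with probability $n^{-1+o(1)}$, we have $|T^{-c}|\le2n/K$. Condition on such a set $T^{-c}$. Exponential moments for sampling without replacement are at most those for sampling with replacement (Hoeffding 1963, Theorem 4), so $\mathbb Ee^{N_K}\le e^4$. Doob's inequality for the reverse submartingale $e^{KN_k/k}$ gives $\Pr(\max_{k\ge K}KN_k/k\ge u)\le e^{4-u}$. Integrating over $u\ge2\lambda$ gives
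$$\mathbb E\Big(\max_{k>K}|g_k|-\frac{4\lambda}K\Big)^+=O\Big(\frac1{K\ln^2n}\Big). \tag{13}$$

Substituting (12) and (13) in (6) proves (10). For (11), the relevant averages are nonnegative for every $k$ and equal $g_k$ for $k\le K'$, so (6) and (12) suffice. This proves the claim.

*The homes in $T$ must be filled.* They receive expected mass at least $n/(3K)-\varepsilon n$ under $y$. An edge $(c,h)$ has $h\in T$ exactly when its depth exceeds $K$ and $h\in T^{-c}$. Taking $f=1$ in (10) gives
$$\tfrac13\le W(KQ,n]+O(\delta). \tag{14}$$

*They must also be filled evenly.* Given $h\in T^{-c}$, the count $D_h^{-c}$ is binomial with a mean $d$ satisfying $1\le d\le2\ln(K'/K)$. Set
$$Z_h=\mathbf 1[h\in T](\psi_d(D_h)-\alpha),\qquad\alpha=\mathbb E[\psi_d(D_h)\mid h\in T].$$
On an edge $(c,h)$ of depth at most $K$, we have $Z_h=0$. On a deeper edge, $Z_h=A_h^c+\mathbf 1[\text{depth}\le K']B_h^c$, where
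$$A_h^c=\mathbf 1[h\in T^{-c}]\big(\psi_d(D_h^{-c})-\alpha\big),$$
$$B_h^c=\mathbf 1[h\in T^{-c}]\big(\psi_d(D_h^{-c}+1)-\psi_d(D_h^{-c})\big).$$

Since $\mathbb EZ_h=0$ and $A_h^c=Z_h$ unless $(c,h)$ is an edge, $\mathbb EA_h^c=O(\ln n/n)$. Also $B_h^c\ge0$ and $\mathbb EB_h^c\ge1/(12K\sqrt d)$. Apply (7) to $Z$, (10) to $A^c$, and (11) to $B^c$. The result is
$$W(KQ,K']=O\big(\delta\sqrt{\ln(K'/K)}\big). \tag{15}$$

*The contradiction.* Taking $K'=n$ in (15) and using (14) gives $\delta=\Omega(1/\sqrt{\ln n})$. For large $n$, the term $\ln^{-2}n$ is thus at most half of $\delta$. Hence, for every admissible $K$ and every integer $K'\in[KQ,n]$,
$$W(K,KQ]\ge\frac1{\ln n},\qquad W(KQ,K']=O\big(\lambda\sqrt{\ln(K'/K)}\big)\,W(K,KQ]. \tag{16}$$

Let $m=\lceil\rho\lambda^3\rceil$ for a large constant $\rho$, and let $W_i=W(Q^{im},Q^{(i+1)m}]$. For $0\le i\le\lceil2\lambda\rceil$, all powers of $Q$ up to $Q^{(i+2)m}$ are $e^{O(\lambda^5)}$, so they are admissible.

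The range defining $W_i$ consists of $m$ intervals of the form $(K,KQ]$, and one of them has weight at most $W_i/m$. Apply (16) to that interval with $K'=Q^{(i+2)m}$. If $\rho$ is large enough,
$$W_{i+1}\le O\big(\lambda\sqrt{m\lambda}\big)\frac{W_i}m\le\frac{W_i}e .$$
Since $W_0\le1$, we get $W_{\lceil2\lambda\rceil}\le\ln^{-2}n$. This contradicts the first inequality in (16), so $\varepsilon\ge e^{-\lambda^6}$. ∎
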